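\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1.3in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hy}{\mathbb{H}}
\newcommand{\iA}{\boldsymbol{A}}
\newcommand{\ib}{\boldsymbol{b}}
\newcommand{\ub}{\underline{b}}
\newcommand{\ob}{\overline{b}}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\ol}{\overline{\lambda}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Eigenvalues of symmetric interval matrices:\\ the periodic tridiagonal case and a dichotomy for sparsity patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a deterministic algorithm that computes, to any accuracy $\eps$, the end-points of every eigenvalue set of a periodic tridiagonal symmetric interval matrix with rational data. Its running time is $2^{O(\log^3 n)}$ times a polynomial in the input length and $\log(1/\eps)$, and it needs no assumption on eigenvectors. The same holds whenever the blocks of the sparsity graph have bounded cyclomatic number. On every other minor-closed class of graphs the problem, with $\eps$ given in binary, is NP-hard. The main step is a quasi-polynomial bound on the number of sign patterns that have to be examined. We prove it by a winding argument in the hyperbolic plane.
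\end{abstract}

\section{Introduction}

Consider a periodic tridiagonal (periodic Jacobi) matrix
\[
A=\begin{pmatrix}
a_1&b_2&&b_1\\
b_2&a_2&\ddots&\\
&\ddots&\ddots&b_n\\
b_1&&b_n&a_n
\end{pmatrix}
\]
whose entries vary independently in intervals. More generally, let $\iA$ be the set of all symmetric $n\times n$ matrices lying entrywise between two given rational symmetric matrices. The \emph{graph} of $\iA$ has an edge $ij$ whenever $i\neq j$ and the $(i,j)$ entry is not fixed at zero. For the matrix above it is a cycle. The $k$th largest eigenvalue $\lambda_k(A)$, $A\in\iA$, ranges over an interval $[\ul_k,\ol_k]$. We study the following problem.

\begin{quote}
\textsc{Eig}: given $\iA$, $k$ and a rational $\eps>0$, find a rational $A\in\iA$ with $\lambda_k(A)\geq\ol_k-\eps$.
\end{quote}
All numbers are written in binary, and $L$ denotes the input length. The lower end-points are obtained from $-\iA$.

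Hertz \cite{Her} expressed $\ol_1$ and $\ul_n$ through exponentially many matrices, and computing these bounds is NP-hard \cite{Roh,Hla15}. For the other end-points, a partial characterization is given in \cite{HDT}. Tridiagonal matrices were treated by Sturm sequences in \cite{Com,EAE}, and their extremal eigenvalues in \cite{Jia}. Hlad\'{\i}k \cite{Hla17} showed that if the signs of the eigenvectors are invariant over a tridiagonal $\iA$, then $\ol_k$ is attained by putting each off-diagonal entry at the end-point indicated by the product of the two adjacent eigenvector entries. His survey \cite{HlaS} calls for identifying tractable classes of interval matrices. Sparsity alone does not guarantee tractability: the determinant range is NP-hard already for tridiagonal interval matrices \cite{CS}, and box-constrained quadratic programming is polynomial on forests but NP-hard at treewidth two \cite{DK}.

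On a path, the Sturm recursion carries a single number, and the best choice of an entry does not depend on what follows. This fails on a cycle. The optimum may be a double eigenvalue attained at no vertex of $\iA$ (Example~\ref{ex}), and we know of no earlier subexponential algorithm for this case. We give one, and we determine how far it extends. A \emph{block} of a graph is a maximal 2-connected subgraph or a bridge. Its \emph{cyclomatic number} is the number of edges minus the number of vertices plus one.

\begin{theorem}\label{thmAlg}
Fix $c\geq0$. If every block of the graph of $\iA$ has cyclomatic number at most $c$ and at most $m$ edges, then \textsc{Eig} can be solved deterministically in time $2^{O(\log^3m)}L^{O(1)}$. The constants depend on $c$ only.
\end{theorem}

\begin{theorem}\label{thmHard}
Let $\mathcal G$ be a minor-closed class of graphs whose blocks have unbounded cyclomatic number. Then \textsc{Eig} is NP-hard for interval matrices with graph in $\mathcal G$.
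\end{theorem}

Thus, unless all of NP can be solved in quasi-polynomial time, \textsc{Eig} is quasi-polynomial on a minor-closed class if and only if the blocks have bounded cyclomatic number. Periodic tridiagonal matrices have $c=1$.

We first show that the sign rule of \cite{Hla17} holds without sign invariancy if it is applied to a \emph{complex} solution of the three-term recurrence. The rule then describes a piecewise isometric motion of the hyperbolic plane. Two optimal sign patterns give a relative motion that cannot cross itself, and this restricts their number (Section~\ref{sCount}).

Some ingredients are known in other settings. The motion is a composition of earthquakes in the sense of Thurston \cite{Thu}; see also \cite{BS}. The determinant inequality in our notion of compatibility is achronality in anti-de Sitter space \cite{Mes}. No result of those theories is used. The halving recursion is modelled on Gusfield's bound for parametric shortest paths \cite{Gus}, and Proposition~\ref{pGrid} is the segment tree construction of \cite{CEGS}. Proposition~\ref{pMinor} is a routine Ramsey-type statement; finer structure theorems are in \cite{Din,CSY}.

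\section{Preliminaries}

Let $\nu(A)$ be the number of nonnegative eigenvalues of $A$. Then $\ol_k\geq\lambda$ if and only if $\nu(A-\lambda I)\geq k$ for some $A\in\iA$. Adding a positive semidefinite matrix never decreases $\nu$, and does not change it if the matrix is small enough. We therefore fix all diagonal entries at their upper end-points. Recall that $\nu$ is additive over a nonsingular principal submatrix and its Schur complement.

We use cylindrical algebraic decomposition in a bounded number of variables, which runs in polynomial time \cite{BPR}. It decides any quantified statement about the signs of given polynomials, and supplies an algebraic witness that can be approximated to any precision in polynomial time.

A \emph{thread} is a path with vertices $0,\dots,m$ and edges $1,\dots,m$, where edge $e$ joins $e-1$ and $e$. Its \emph{terminals} are $0$ and $m$, and the other vertices are \emph{inner}. It carries a tridiagonal matrix $H(b)$ with diagonal $a_0,\dots,a_m$ and off-diagonal entries $b_1,\dots,b_m$. An \emph{attachment} is a symmetric matrix $M$, on a possibly larger index set, whose rows at the inner vertices vanish. In a sum such as $M+H(b)$, missing entries are zero.

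A \emph{lift} of $g\in SL_2(\R)$ is a continuous function $F\colon\R\to\R$ such that $g(\sin\theta,\cos\theta)^T$ is a positive multiple of $(\sin F(\theta),\cos F(\theta))^T$. A lift is increasing and determines $g$. We order lifts pointwise. This order is preserved by composition on either side. Put
\[
V(a)=\begin{pmatrix}1&a\\0&1\end{pmatrix},\quad
D(s)=\begin{pmatrix}s&0\\0&1/s\end{pmatrix},\quad
W(\omega)=\begin{pmatrix}\cos\omega&\sin\omega\\-\sin\omega&\cos\omega\end{pmatrix},\quad J=W(\pi/2).
\]
These are lifted continuously from the identity, so $W(\omega)$ adds $\omega$ to $\theta$. For $b>0$ the \emph{Pr\"ufer map} of the thread is the lift
\[
F_b=V(a_m)\,D(b_m)JV(a_{m-1})\cdots D(b_1)JV(a_0).
\]
After the factor $D(b_e)$, the transported vector is $(b_ex_{e-1},x_e)^T$, where $x$ solves the equations $(H(b)x)_i=0$ at the inner vertices.

The derivative of $F_b(\theta)$ with respect to $a_i$ is $x_i^2$ divided by the squared length of the final vector. Hence
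\begin{equation}\label{eShift}
\text{raising the whole diagonal raises $F_b$ everywhere, at rate at least }\frac1{1+a_m^2+b_m^2}.
\end{equation}
If the pivots $d_0=a_0$, $d_e=a_e-b_e^2/d_{e-1}$ are nonzero, induction gives $F_b(0)=\arctan d_m+\pi\,\#\{e<m;\ d_e>0\}$. This yields Sturm's formula
\begin{equation}\label{eSturm}
\nu(H(b))=\lfloor F_b(0)/\pi\rfloor+1,
\end{equation}
which extends to zero pivots by raising the diagonal slightly.

\begin{proposition}\label{pDom}
Let $H,H'$ be matrices on the same thread, with positive off-diagonal entries and Pr\"ufer maps $F\geq F'$. Then $\nu(M+H)\geq\nu(M+H')$ for every attachment $M$.
\end{proposition}

\begin{proof}
Fix $M$. Raise the diagonal of $H$ slightly, and then that of $H'$ by much less. In this way we may assume that both inner submatrices are nonsingular. Let $\kappa,\kappa'$ be their values of $\nu$, and let $S,S'$ be the $2\times2$ Schur complements on the terminals. It suffices to show that $\kappa\geq\kappa'$ and that $S-S'$ has at most $\kappa-\kappa'$ negative eigenvalues.

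By Cramer's rule, $S_{12}$ has sign $(-1)^\kappa$ and $S'_{12}$ has sign $(-1)^{\kappa'}$. By \eqref{eSturm},
\begin{equation}\label{eDiag}
\kappa+\nu(K+S)\geq\kappa'+\nu(K+S')\quad\text{for every diagonal }K.
\end{equation}
Large $K$ gives $\kappa\geq\kappa'$, and the case $\kappa\geq\kappa'+2$ is trivial.

Suppose that $\kappa=\kappa'+1$ and $S-S'$ is negative definite. Some strict convex combination of $S$ and $S'$ is a diagonal matrix $-K$. Then $\nu(K+S)=0$ and $\nu(K+S')=2$, contrary to \eqref{eDiag}.

Suppose that $\kappa=\kappa'$ and $z^TSz<z^TS'z$. We may assume $z_1z_2\neq0$. If $S_{12}z_1z_2<0$, choose $K$ with $(K+S')z=0$. Then $K+S'$ is positive semidefinite and $K+S$ is not. If $S_{12}z_1z_2>0$, choose $K$ with $(K+S)z=0$, so that $K+S$ is negative semidefinite. After decreasing $K$ slightly, $\nu(K+S)=0<\nu(K+S')$. Both cases contradict \eqref{eDiag}.
\end{proof}

\section{The sign rule for complex solutions}\label{sRule}

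In this section and the next we fix a thread with $0<\ub_e<\ob_e$ for all $e$.

Matrices act on the upper half-plane $\Hy$ by M\"obius transformations. Lines, segments and angles are hyperbolic. Put $C_e=JV(a_{e-1})\cdots JV(a_0)$ and $T_e(s)=C_e^{-1}D(s)C_e$. Then
\[
F_b=V(a_m)C_m\,T_m(b_m)\cdots T_1(b_1).
\]
The map $T_e(s)$ is the translation by $2\log s$ along the line $\ell_e$, the preimage under $C_e$ of the upward imaginary axis.

Let $\mathcal I=\{i,\dots,j\}$ be an interval of edges, and let $b$ be a vector with $b_e\in\ib_e=[\ub_e,\ob_e]$ for $e\in\mathcal I$. Define a motion on the time interval $[i-1,j]$ by
\[
g_b(e-1+\sigma)=T_e(b_e^\sigma)\,T_{e-1}(b_{e-1})\cdots T_i(b_i),\qquad 0\leq\sigma\leq1.
\]
We call $[e-1,e]$ \emph{step $e$}, and write $g_b$ for the lift $g_b(j)$.

We say that $b'$ \emph{beats} $b$ if $g_{b'}\geq g_b$, and either $g_{b'}\neq g_b$ or $b'$ is lexicographically larger than $b$. A vector is \emph{efficient} if nothing beats it. The restriction of an efficient vector to a subinterval is efficient. For every $b$ there is an efficient $b'$ with $g_{b'}\geq g_b$: maximize $\int_0^\pi g_{b'}$ under this constraint, and break ties lexicographically. By Proposition~\ref{pDom}, only efficient vectors matter.

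\begin{proposition}\label{pRule}
For every efficient $b$ there is $p\in\Hy$ with the following property. If $g_b(\tau)p$ lies to the right of $\ell_e$ during step $e$, then $b_e=\ob_e$. If it lies to the left, then $b_e=\ub_e$.
\end{proposition}

\begin{proof}
For $\xi\in\R^2$, let $q_e(\xi)$ be the product of the coordinates of $C_eg_b(e)\xi$. In terms of the recurrence, $q_e=b_ex_{e-1}x_e$. The derivative of $g_b$ with respect to $\log b_e$, at the direction of $\xi$, is $2q_e(\xi)/\|g_b\xi\|^2$.

Let $\mathcal K$ be the cone generated by the forms $q_e$ with $b_e<\ob_e$ and the forms $-q_e$ with $b_e>\ub_e$. By efficiency, $\mathcal K$ contains no positive definite form. So some positive semidefinite $\Pi\neq0$ satisfies $\langle q,\Pi\rangle\leq0$ for all $q\in\mathcal K$.

Suppose that $\mathcal K$ contains a positive semidefinite form $q$ of rank one, with kernel vector $\xi$. Then $\Pi$ is a multiple of $\xi\xi^T$, so every generator occurring in $q$ vanishes at $\xi$. The forms vanishing at $\xi$ make up a plane, and each $q_e$ is indefinite. Hence $q=\mu_eq_e+\mu_fq_f$ for some $e<f$, where both terms lie in $\mathcal K$ and are positive multiples of generators.

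Add $\delta\mu_e$ to $\log b_e$ and $\delta\mu_f$ to $\log b_f$, with $\delta>0$ small. This multiplies $g_b$ on the right by $\exp(\delta X_f)\exp(\delta X_e)$, where $X_e,X_f$ are triangular in a basis starting with $\xi$. Their sum $X$ has angular velocity $2q$ and is therefore nilpotent. So the product has unit diagonal and equals $\exp((\delta+O(\delta^2))X)$. This lift is at least the identity and differs from it, which contradicts efficiency.

Thus $\mathcal K$ meets the positive semidefinite cone only at $0$, and $\Pi$ can be chosen positive definite. Up to a positive factor, $\Pi=\re(\xi\xi^*)$ with $\xi=(p,1)^T$, $p\in\Hy$. Then $\langle q_e,\Pi\rangle$ has the sign of $\re\bigl(C_eg_b(e)p\bigr)$, which proves the claim.
\end{proof}

The quantity tested here has the sign of $\re(x_{e-1}\overline{x_e})$ for a complex solution $x$. For real $x$ this is the rule of \cite{Hla17}.

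A \emph{word} on $\mathcal I$ is a vector $w$ with $w_e\in\{\ub_e,\ob_e\}$. From now on we assume general position:
\begin{itemize}
\item[(G)] For every word $w$, the lines $g_w(e)^{-1}\ell_e$ are distinct, and no three of them have a common point.
\end{itemize}

\begin{proposition}\label{pGen}
For rational data and rational $\eta>0$, one can compute in polynomial time $\delta\in(0,\eta)$ such that (G) holds after adding $\delta$ to the diagonal.
\end{proposition}

\begin{proof}
It suffices that any two or three of the forms $x_{e-1}x_e$ be linearly independent on the plane of solutions. Fix a word and an edge $f$. Let $x',x''$ be the solutions with $(x_{f-1},x_f)$ equal to $(0,1)$ and $(1,0)$, respectively. The form of $f$ vanishes on both.

For $e>f$, the form of $e$ has degree exactly $2|e-f|-1$ in $\delta$ on $x'$, and smaller degree on $x''$. For $e<f$ the roles of $x'$ and $x''$ are exchanged. So the values of one form, and the $2\times2$ determinant formed for two edges on opposite sides of $f$, give nonzero polynomials in $\delta$ whose nonvanishing implies independence. After clearing denominators, their coefficients are integers bounded by $2^K$, where $K$ is polynomial and independent of the word. Any $\delta\in(0,2^{-K-1}]$ is a root of none of them.
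\end{proof}

An \emph{orbit} of a word $w$ is a path $p(\tau)=g_w(\tau)p_0$ that, during each step $e$, lies strictly to the right of $\ell_e$ if $w_e=\ob_e$, and strictly to the left if $w_e=\ub_e$. An orbit and its word are determined by the position at any one time. Hence distinct orbits never meet. A word is \emph{regular} if it has an orbit. Efficient words are regular: by (G), at most two of the lines pass through the point of Proposition~\ref{pRule}, so that point can be moved off them to the required sides.

For words $w,w'$ on $\mathcal I$, put
\[
h(\tau)=g_w(\tau)^{-1}g_{w'}(\tau)\in SL_2(\R).
\]
The words are \emph{compatible} if, for all $\tau'<\tau$ such that $h$ is not constant on $[\tau',\tau]$,
\[
h(\tau)\neq h(\tau')\quad\text{and}\quad\det\bigl(h(\tau)-h(\tau')\bigr)\leq0.
\]
Compatibility passes to subintervals. A \emph{splice} of $w$ with $w'$ is a feasible vector that, for some edges $e\leq f$, agrees with $w'$ strictly between $e$ and $f$ and with $w$ outside $\{e,\dots,f\}$.

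\begin{proposition}\label{pSplice}
If two words are not compatible, then one of them is beaten by a splice with the other.
\end{proposition}

\begin{proof}
Let $[\tau',\tau]$ violate the definition, and let $G,G'$ be the lifts describing the two motions from $\tau'$ to $\tau$. Their matrices are equal or satisfy $\det(G-G')>0$.

In the second case $\operatorname{tr}(G^{-1}G')<2$, so $G^{-1}G'$ has no positive eigenvalue and the lifts agree nowhere. In the first case the lifts differ by a constant. So either one lift is everywhere larger, or they are equal.

Following one word during $[\tau',\tau]$ and the other word at all remaining times is the motion of a splice. If the lifts differ, insert the larger one into the other word. If they are equal, insert the word that is larger at the first step meeting $(\tau',\tau)$ where the words differ.
\end{proof}

\section{Counting compatible words}\label{sCount}

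This section proves the following bound.

\begin{theorem}\label{thmCount}
Under (G), a set of pairwise compatible regular words on an interval of at most $m$ edges has $2^{O(\log^3m)}$ elements. The constant is absolute.
\end{theorem}

\paragraph{Winding}
Let $p,q$ be distinct orbits of words $w,w'$, starting at $p_0,q_0$. In the frame moving with $g_w$, the orbit $p$ rests at $p_0$, while $q$ is at $h(\tau)q_0$. Let $\Phi(p,q)$ be the total counterclockwise angle through which $h(\tau)q_0$ turns around $p_0$. We may also make the two frames coincide at another time. This multiplies $h$ by constant matrices and changes neither $\Phi$ nor compatibility.

\begin{proposition}\label{pWind}
\begin{itemize}
\item[(a)] If $w_e=w'_e$, then $h$ is constant during step $e$. Otherwise $h(e-1+\sigma)=\exp(\sigma U)h(e-1)$, where $U$ generates a translation along a line with $p_0$ on its left and $h(\tau)q_0$ on its right.
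\item[(b)] The angle of $h(\tau)q_0$ around $p_0$ is nondecreasing in time.
\item[(c)] If $p_0=\ii s'$ and $q_0=\ii s$, then the argument of
\[
v=h_{11}s-h_{22}s'-\ii(h_{12}+h_{21}ss')
\]
is nondecreasing, and its total increase is $\frac12\bigl(\Phi(p,q)+\Phi(q,p)\bigr)$.
\end{itemize}
\end{proposition}

\begin{proof}
Part (a) holds because points to the right of $\ell_e$ are translated faster than points to its left.

For (b), make the axis of $U$ the upward imaginary axis. Then $z=hq_0$ satisfies $\dot z=\gamma z$ with $\gamma>0$, and $\re p_0<0<\re z$. The direction from $p_0$ to $z$ is the argument of $(z-p_0)/(z-\overline{p_0})$. Its derivative is
\[
2\gamma\,\im p_0\cdot\re\frac1{z-2\re p_0+|p_0|^2/z}>0.
\]

For (c), put $u=h_{11}s+h_{22}s'-\ii(h_{12}-h_{21}ss')$. The above quotient equals $v/u$. The corresponding quotient for $h^{-1}p_0$, seen from $q_0$, equals $-v/\overline u$. Now add the arguments.
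\end{proof}

\paragraph{Anchored words}
A word on $\{i,\dots,j\}$ is \emph{left anchored} if it has an orbit starting on $\ell_{i-1}$. These orbits fill an open, possibly unbounded segment that moves rigidly. We call it the \emph{rod} of the word, and orient it as $\ell_{i-1}$. Rods of distinct words are disjoint at all times. The \emph{free end} is the time $j$.

\emph{Right anchored} words are defined in the same way by orbits ending on $\ell_{j+1}$, and their free end is the time $i-1$. A \emph{link} is a word, possibly empty, with an orbit that starts on $\ell_{i-1}$ and ends on $\ell_{j+1}$. By (G), this orbit is unique.

Two distinct words on the same interval, anchored on the same side, are \emph{close} if their rods contain orbits $p,q$ with $\Phi(p,q)<\pi$ and $\Phi(q,p)<\pi$. Orbits $p,q$ in two such rods are \emph{abreast} if, at the free end, both rods cross the line through $p$ and $q$ transversally and in the same direction.

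\begin{proposition}\label{pClose}
Consider words on one interval, anchored on the same side.
\begin{itemize}
\item[(a)] Let $p,q$ be abreast. If their words are close, then $\Phi(p,q),\Phi(q,p)<\pi$. If they are not close, then $\Phi(p,q)+\Phi(q,p)>2\pi$.
\item[(b)] Suppose that, at the free end, all the rods cross one line transversally and in the same direction. Then the relation ``earlier on the anchor line and close'' is transitive.
\end{itemize}
\end{proposition}

\begin{proof}
We treat left anchored words; the other case is the mirror image with time reversed.

(a) Initially $q$ lies on the line of the rod of $p$. So $\Phi(p,q)\in\pi\mathbb Z$ exactly when $q$ lies on that line at the free end, and otherwise the parity of $\lfloor\Phi(p,q)/\pi\rfloor$ records the side on which it lies. For abreast orbits, $q$ is to the left of the rod of $p$ exactly when $p$ is to the right of the rod of $q$. Therefore neither $\Phi(p,q)$ nor $\Phi(q,p)$ is a multiple of $\pi$, and their integer parts in units of $\pi$ have equal parity. If they are not both below $\pi$, their sum exceeds $2\pi$. This proves the second claim.

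Let $p',q'$ witness closeness. Moving the first argument of $\Phi$ within its rod does not change $\lfloor\Phi/\pi\rfloor$. Hence $\Phi(p,q')<\pi$ and $\Phi(q,p')<\pi$. A segment subtends an angle less than $\pi$ at a point outside it, so $\Phi(p,q),\Phi(q,p)<2\pi$.

If the first claim fails, both angles lie in $(\pi,2\pi)$. By continuity the rods contain orbits $q'',p''$ with $\Phi(p,q'')=\Phi(q,p'')=\pi$. At the free end, the distinct points $p'',q''$ then lie on the lines of both rods. These lines coincide, which is impossible for abreast orbits.

(b) Let the first and second of three words, in their order on the anchor line, be close, and likewise the second and third. Let $p_1,p_2,p_3$ be their orbits ending on the common line. By (a), $\Phi(p_r,p_s)<\pi$ whenever $|r-s|=1$.

Seen from $p_2$, the directions of $p_1$ and $p_3$ are initially opposite, and each turns monotonically by less than $\pi$. They never coincide, so $p_1$ is never between $p_2$ and $p_3$. Seen from $p_1$, the directions of $p_2$ and $p_3$ are thus initially equal and never opposite. As the three points end on a line, $\Phi(p_1,p_3)=\Phi(p_1,p_2)<\pi$. Similarly $\Phi(p_3,p_1)<\pi$.
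\end{proof}

\paragraph{Grids}
Let $\mathcal A,\mathcal B$ be two families of oriented open segments, each family pairwise disjoint. A \emph{grid} is a pair of subfamilies $\mathcal A',\mathcal B'$ such that every member of $\mathcal B'$ crosses every member of $\mathcal A'$ transversally, always from the same side. Its \emph{size} is $|\mathcal A'|+|\mathcal B'|$.

\begin{proposition}\label{pGrid}
If there are $N\geq2$ segments in total, then the transversal crossings between $\mathcal A$ and $\mathcal B$ can be covered by grids of total size $O(N\log^2N)$.
\end{proposition}

\begin{proof}
Work in the Klein model, where segments are straight. Shrink them to closed segments, keeping all crossings in their interiors. Choose coordinates in which no segment is vertical and no crossing has the abscissa of an end-point. These abscissas cut the plane into strips, over which we build a balanced binary tree of slabs.

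A segment is \emph{present} in a slab if it meets its interior and does not span its parent. It is \emph{long} there if, in addition, it spans the slab. Each segment is present in at most four slabs per level. For a given crossing, take the largest slab that contains it and is spanned by one of its two segments. In that slab one segment is long and the other is present.

Within a slab, the long segments of one family are ordered vertically. A present segment of the other family crosses a consecutive range of them, either all upwards or all downwards. This range is a union of $O(\log N)$ dyadic ranges. Pair each dyadic range with the segments that use it, and split both sides into two parts according to direction. The resulting grids have the stated total size.
\end{proof}

In a grid, reverse all members of $\mathcal B'$ if necessary, so that they cross the members of $\mathcal A'$ from left to right. All members of $\mathcal B'$ then meet the members of $\mathcal A'$ in the same order. Otherwise two members of $\mathcal A'$ would each have points on both sides of the line of the other, and would intersect. The same holds with the families exchanged, so both subfamilies are linearly ordered. For $\alpha<\alpha'$ and $\beta<\beta'$, the points
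\begin{equation}\label{eQuad}
P=\alpha\cap\beta,\qquad R=\alpha'\cap\beta,\qquad S=\alpha'\cap\beta',\qquad Q=\alpha\cap\beta'
\end{equation}
form a convex quadrilateral $PRSQ$ in counterclockwise order. We call $(\alpha,\beta)$, $(\alpha',\beta')$ an \emph{increasing pair}. A set of crossings without an increasing pair has at most one element on each diagonal of the grid, and so at most $|\mathcal A'|+|\mathcal B'|$ elements.

Cut an interval of edges into two parts at an integer time $\mu$. A link then becomes a concatenation $\alpha\beta$ of a left anchored word $\alpha$ and a right anchored word $\beta$. We use the same letters for their rods at time $\mu$. These rods cross, transversally by (G). The next proposition is the key step.

\begin{proposition}\label{pKey}
Let the links $\alpha\beta$ and $\alpha'\beta'$ form an increasing pair in a grid.
\begin{itemize}
\item[(a)] Their orbits $p,q$ satisfy $\Phi(p,q)>\pi$.
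\item[(b)] If they are compatible, then $\alpha,\alpha'$ are close or $\beta,\beta'$ are close.
\end{itemize}
\end{proposition}

\begin{proof}
(a) At time $\mu$ the orbits are at $P$ and $S$. The direction from $p$ to $q$ is initially along the line of $\alpha$, and finally along the line of $\beta$. It turns counterclockwise, so by at least $\pi-\angle SPQ$ before $\mu$, and by at least $\pi-\angle RPS$ after $\mu$. The sum is $2\pi-\angle RPQ>\pi$.

(b) Suppose that neither pair is close. Let $w=\alpha\beta$ and $w'=\alpha'\beta'$, and make the frames coincide at time $\mu$, so that $h(\mu)=I$. Choose coordinates with $R=\ii/\rho$ and $Q=\ii\rho$, where $\rho>1$.

Before $\mu$, the points $Q$ and $R$ belong to abreast orbits of $\alpha$ and $\alpha'$. After $\mu$, the points $R$ and $Q$ belong to abreast orbits of $\beta$ and $\beta'$. The corresponding functions from Proposition~\ref{pWind}(c) are
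\[
v_-=h_{11}/\rho-h_{22}\rho-\ii(h_{12}+h_{21}),\qquad
v_+=h_{11}\rho-h_{22}/\rho-\ii(h_{12}+h_{21}),
\]
with $v_-(\mu)<0<v_+(\mu)$. By Proposition~\ref{pClose}(a), the argument of $v_-$ increases by more than $\pi$ before $\mu$, and that of $v_+$ increases by more than $\pi$ after $\mu$. Hence there are times $\tau_-<\mu<\tau_+$ such that
\[
v_-(\tau_-)>0,\qquad v_+(\tau_+)<0,\qquad h_{12}+h_{21}\leq0\ \text{ on }[\tau_-,\tau_+].
\]

Define a real-linear map on $2\times2$ matrices by
\[
\zeta(X)=X_{11}-X_{22}-\ii(X_{12}+X_{21}).
\]
The curve $\zeta(h(\tau))$, $\tau_-\leq\tau\leq\tau_+$, lies in the closed upper half-plane and passes through $0$ at time $\mu$. Every nonzero matrix in the kernel of $\zeta$ has positive determinant. By compatibility, the curve therefore takes the same value at two times only if it is constant between them. So the \emph{past arc} $\tau\leq\mu$ and the \emph{future arc} $\tau\geq\mu$ meet only at $0$, and neither returns to $0$ after leaving it.

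We locate the outer ends of the arcs. At $\tau_\pm$ we have $h_{12}=-h_{21}$. Thus $\det(h-I)\leq0$ gives $(h_{11}-1)(h_{22}-1)\leq0$. The inequality $v_-(\tau_-)>v_-(\mu)$ reads $(h_{11}-1)/\rho>(h_{22}-1)\rho$, and so it forces $h_{11}>h_{22}$. Hence the past arc ends on the positive real axis. In the same way, $v_+(\tau_+)<v_+(\mu)$ shows that the future arc ends on the negative real axis.

Next we compare the arcs near $0$. Let $U$ be the generator of the last nonconstant step of $h$ before $\mu$, and $U'$ that of the first one after $\mu$. The past arc leaves $0$ in the direction $-\zeta(U)$, and the future arc in the direction $\zeta(U')$. By Proposition~\ref{pWind}(a), the axis of $U$ has $P,Q$ on its left and $R,S$ on its right. The axis of $U'$ has $P,R$ on its left and $Q,S$ on its right. So the axes cross inside the quadrilateral, and there the velocity vectors of $U,U'$ form a positively oriented basis.

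Every nontrivial combination of $U$ and $U'$ generates a translation along a line through this crossing, and thus vanishes nowhere in $\Hy$. Hence the two velocities form a positively oriented basis at every point. At the point $\ii$ they are $\ii\zeta(U)$ and $\ii\zeta(U')$. It follows that
\[
0\leq\arg\zeta(U')<\arg(-\zeta(U))\leq\pi.
\]

Remove a small half-disc around $0$ from a large one. The two arcs run in the remaining closed region, and their end-points alternate on its boundary. They must intersect, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmCount}]
Consider families of words on a common interval of at most $m$ edges, anchored on the same side. Let $Y(m)$ be the largest size of a pairwise close family, and $Z(m)$ that of a pairwise compatible family. Both are at most $2^m$. Put $m'=\lceil m/2\rceil$ for $m\geq2$.

\emph{From anchored words to links.} Take a left anchored family; the other side is symmetric. All rods but at most one have a forward end-point in $\Hy$. By (G), the motion of this point under its word lies on $\ell_e$ during step $e$ for exactly one $e$ of the interval. The prefix of the word before $e$ is then a link. This link determines the point, and the point determines the word, because rods are disjoint. So it suffices to bound, for each $e$, the number of links so obtained. They inherit closeness and compatibility. Links with at most one edge contribute at most two for each $e$. We cut the others into two nearly equal parts.

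\emph{Bound on $Y$.} Divide the links ending on $\ell_e$ into two classes, according to the direction in which their rods cross $\ell_e$. The orbits of two links in the same class are abreast. By Proposition~\ref{pClose}(a), both their angles $\Phi$ are less than $\pi$. Hence the distinct first parts are pairwise close, and so are the distinct second parts. There are at most $N=2Y(m')$ rods at the cutting time, and $\log N=O(m)$. By Proposition~\ref{pKey}(a), no grid contains an increasing pair of these links. Proposition~\ref{pGrid} bounds their number by $O(m^2Y(m'))$. Summing over $e$ gives
\[
Y(m)=O\bigl(m^3\,Y(m')\bigr),\qquad\text{so}\qquad Y(m)=2^{O(\log^2m)}.
\]

\emph{Bound on $Z$.} Now there are at most $2Z(m')$ rods at the cutting time. Consider one grid $\mathcal A',\mathcal B'$. By Proposition~\ref{pClose}(b), closeness is the comparability relation of a partial order on $\mathcal A'$. Its chains have at most $Y(m')$ elements. Grouping the elements by height, we partition $\mathcal A'$ into at most $Y(m')$ classes, none containing two close words. We do the same for $\mathcal B'$.

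By Proposition~\ref{pKey}(b), the product of two classes contains no increasing pair of our links. So the grid contains at most $Y(m')(|\mathcal A'|+|\mathcal B'|)$ of them. Therefore
\[
Z(m)=O\bigl(m^3\,Y(m')\,Z(m')\bigr),\qquad\text{so}\qquad Z(m)=2^{O(\log^3m)}.
\]

\emph{Regular words.} The starting points of the orbits of a nonempty regular word form a nonempty intersection of open half-planes. Some boundary point of this set lies on exactly one of the bounding lines, say that of edge $e$. The part of the word before $e$ is then right anchored, and the part after $e$ is left anchored. Hence a pairwise compatible set has at most $2mZ(m)^2$ elements.
\end{proof}

\section{Case of few cycles per block}

A \emph{rectangle} is a box with rational vertices in which at most two coordinates vary.

\begin{proposition}\label{pList}
Consider a thread with $m$ edges, rational diagonal and arbitrary rational intervals $\ib_e$. Let $\eta>0$ be rational, and let $L$ be the length of these data. In time $2^{O(\log^3m)}L^{O(1)}$ one can compute a list of $2^{O(\log^3m)}$ rectangles in $\ib$, each of length $L^{O(1)}$, with the following property. For every $b\in\ib$ there is $b^*$ in one of the rectangles such that
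\[
\nu\bigl(M+H(b^*)+\eta I\bigr)\geq\nu\bigl(M+H(b)\bigr)\quad\text{for all attachments }M.
\]
Here $I$ is the identity on the vertices of the thread.
\end{proposition}

\begin{proof}
It suffices to achieve this with a constant multiple of $\eta$.

\emph{Signs.} Changing the sign of one $b_e$ is a congruence by a diagonal $\pm1$ matrix, which replaces $M$ by another attachment. So we may assume $\ob_e\geq|\ub_e|$ for all $e$. Two signs can be changed at once without affecting $M$. Hence we need only consider vectors with at most one negative entry. They fill at most $m+1$ boxes, each nonnegative after a change of sign.

For a nonnegative box, work with the intervals $[\ub_e+\eta,\ob_e+2\eta]$, and project the resulting rectangles back coordinatewise. This changes $H(b)$ by $O(\eta)$ in norm. Finally apply Proposition~\ref{pGen}. We are now in the setting of Sections~\ref{sRule} and~\ref{sCount}.

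\emph{Efficient words.} For every interval of edges, in order of increasing length, we construct a list that contains all efficient words. Start with the empty word. Given the list for an interval, extend each word by both values of the next edge, and keep the regular extensions. Then delete every candidate that is beaten by a splice with another candidate.

No efficient word is lost. The remaining words are pairwise compatible by Proposition~\ref{pSplice}, so Theorem~\ref{thmCount} bounds their number. Each test takes polynomial time. Indeed, regularity involves one point of $\Hy$, and the second test involves two free entries and one initial direction. The comparison of two Pr\"ufer angles is determined by the signs of the coordinates of the intermediate vectors, and of the determinant of the two final vectors.

\emph{Free entries.} By Proposition~\ref{pDom}, we may assume that $b$ is efficient. Let $e_1<\dots<e_r$ be the edges with $\ub_e<b_e<\ob_e$. The runs of edges before, between and after them carry efficient words, which occur in our lists. We output all rectangles that consist of at most two free edges and listed words on the runs. This settles the case $r\leq2$.

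Let $r\geq3$. The point from Proposition~\ref{pRule} lies on $\ell_{e_s}$ during step $e_s$, for each $s$. By (G), each run between two consecutive free edges is therefore a link.

For a link $w$ strictly between edges $e$ and $f$, put $G=C_fg_wC_e^{-1}$. It has a rational matrix, and the orbit of the link gives $G(\ii s)=\ii s'$ for unique $s=s(w)>0$ and $s'=s'(w)>0$. The equation $G_{12}G_{22}+G_{11}G_{21}s^2=0$ shows that $s^2$ is rational of polynomial length, and the same holds for $s'^2$. As lifts,
\[
G=D(\sqrt{s'})\,W(\omega)\,D(1/\sqrt s)
\]
for a real \emph{weight} $\omega=\omega(w)$, which can be approximated in polynomial time.

Form an acyclic digraph on the listed links. It has an arc from a link $w$ to a link $w'$ if they are separated by a single edge $f$ and
\[
b_f:=\sqrt{s(w')/s'(w)}\in\ib_f.
\]
The links of $b$ form a directed path, and $b$ takes exactly these values at $e_2,\dots,e_{r-1}$. Along any directed path $w^1,\dots,w^l$, the diagonal factors cancel, and the product of the maps $G$ and the intermediate $D(b_f)$ equals
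\[
D\bigl(\sqrt{s'(w^l)}\bigr)\;W\Bigl(\sum_{u=1}^l\omega(w^u)\Bigr)\;D\bigl(1/\sqrt{s(w^1)}\bigr).
\]
So among paths with given first and last links, one of maximum weight has the largest lift.

For each such pair of links, compute a heaviest path for weights rounded to precision $2^{-K}$. Its true weight is within $2m2^{-K}$ of the maximum. All other factors of $F_b$ have norm at most $2^{L^{O(1)}}$. Thus substituting this path into $b$ lowers $F_b$ by at most $2^{L^{O(1)}-K}$. For a suitable $K=L^{O(1)}$, this loss is made up by adding $\eta$ to the diagonal, by \eqref{eShift}.

Round the values $b_f$ on the computed path to feasible rationals within $\eta$. Combine it with all listed first and last runs, leaving the two edges adjacent to the path free. Together with Proposition~\ref{pDom}, this gives the required rectangles. Their number and the running time are polynomial in $m$ and the sizes of the lists, with a further factor $L^{O(1)}$ in the time.
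\end{proof}

Algorithm~\ref{alg} combines the threads and the blocks.

\begin{algorithm}[t]
\caption{Nearly maximizing $\nu(A-\lambda I)$ over $A\in\iA$.\label{alg}}
\begin{algorithmic}[1]
\STATE fix the diagonal at its upper end-points and subtract $\lambda$
\WHILE{the graph has an edge}
\STATE choose a block $B$ and $r\in B$ such that no other vertex of $B$ lies in another block
\STATE cut $B$ into threads and compute their lists of rectangles
\STATE fix the off-diagonal entries of $B$ at a nearly best point of the products of these rectangles
\STATE raise the diagonal slightly, eliminate $B\setminus\{r\}$, and round up the new diagonal entry at $r$
\ENDWHILE
\RETURN the matrix $A\in\iA$ formed by the fixed entries
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thmAlg}]
Fix rational $\lambda$ and a small rational $\eta>0$. We describe one iteration of Algorithm~\ref{alg}. It raises some diagonal entries, and it does not decrease the maximum of $\nu$ over the entries not yet fixed.

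If $B$ is a bridge, it is one thread. Otherwise take as terminals $r$, the at most $2c-2$ vertices of degree at least three in $B$, and one more vertex if needed to have two. They cut $B$ into at most $3c$ threads, each with distinct ends. Apply Proposition~\ref{pList} to the threads one after another. After raising the diagonal of $B$ by $O(\eta)$, we may restrict its off-diagonal entries to $2^{O(\log^3m)}$ boxes of bounded dimension.

Let $E_r$ be the matrix with a single $1$ at position $(r,r)$. For matrices $H,H'$ on $B$, say that $H$ is \emph{at least as good} as $H'$ if $\nu(H+zE_r)\geq\nu(H'+zE_r)$ for all real $z$. Then $\nu(M+H)\geq\nu(M+H')$ for every symmetric $M$ whose rows in $B\setminus\{r\}$ vanish. To see this, make the submatrix of $M$ outside $B$ nonsingular by raising its diagonal slightly, and take the Schur complement.

The function $z\mapsto\nu(H+zE_r)$ is nondecreasing and has at most one jump, of height one. So any two matrices are comparable. In a box, the sets of points maximizing $\nu(H+zE_r)$, for $z\in\R$, are therefore nested. They are also nonempty and closed, so the box has a best point. By Descartes' rule, $\nu$ is determined by the signs of the coefficients of the characteristic polynomial. Hence a best point is defined by a formula in a bounded number of variables, and can be approximated in polynomial time.

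For each box, round a best point to a feasible rational point so that the matrix changes by at most $\eta$ in norm, and add $\eta I$. The result is at least as good as every matrix of the box. Choose the best of these results, and fix the entries of $B$ accordingly.

Next add $j\eta$ to the diagonal of $B\setminus\{r\}$, with $j\in\{0,\dots,n\}$ chosen so that this submatrix has no eigenvalue in $(-\eta/2,\eta/2)$. Each eigenvalue excludes at most one $j$. Eliminate the submatrix. The entry at $r$ changes by at most $2n\gamma^2/\eta$ in absolute value, where $\gamma$ bounds the off-diagonal entries of $\iA$. Round this change up to a multiple of $\eta$. In this way, the lengths of the numbers passed to later iterations are bounded by one fixed polynomial.

In total, each diagonal entry is raised by $O(n^2\eta)$. With $\eta$ a small enough constant multiple of $\eps/n^2$, the output satisfies
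\[
\nu\bigl(A-(\lambda-\eps/4)I\bigr)\geq\max_{A'\in\iA}\nu(A'-\lambda I).
\]
So either $\lambda_k(A)\geq\lambda-\eps/4$, which we can test exactly, or $\ol_k<\lambda$. Bisection on $\lambda$ solves \textsc{Eig} after polynomially many calls.
\end{proof}

\section{General case}

The \emph{fan} $F_t$ is a path on $t$ vertices together with a vertex adjacent to all of them. The \emph{necklace} $N_t$ is a cycle of length $t$ together with, for each edge, a new vertex adjacent to both its ends.

\begin{proposition}\label{pMinor}
For every $t\geq3$, each 2-connected graph $G$ of sufficiently large cyclomatic number has $K_{2,t}$, $F_t$ or $N_t$ as a minor.
\end{proposition}

\begin{proof}
Assume that $G$ has no $K_{2,t}$ or $F_t$ minor. Let $X,Y$ be disjoint connected vertex sets, and take a minimal tree in $Y$ containing the neighbours of $X$ in $Y$. It has fewer than $t$ leaves, as there is no $K_{2,t}$ minor. Each of its paths contains fewer than $t$ neighbours of $X$, as there is no $F_t$ minor. So $X$ has fewer than $t^2$ neighbours in $Y$. Consequently all degrees are below $t^2$, and all bonds (minimal edge cuts) have fewer than $t^4$ edges.

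Since the degrees are bounded, many vertices must be deleted to destroy all cycles. By the Erd\H{o}s--P\'osa theorem \cite{EP}, $G$ has many disjoint cycles. Let $E_0$ consist of one edge from each.

For every edge of a nonseparable multigraph, its deletion or its contraction is nonseparable \cite{Tut}. Hence $G$ has a nonseparable minor with edge set $E_0$. Its bonds are contained in bonds of $G$, so its degrees are below $t^4$. It therefore has two distant vertices, and a long cycle through them. Thus some cycle $\Gamma$ of $G$ contains many edges of $E_0$. Each of the corresponding disjoint cycles contains an \emph{ear}, that is, a path that shares with $\Gamma$ its two distinct ends and nothing else.

Delete one edge of $\Gamma$. Each ear spans an interval of the resulting path. If $t$ intervals had a common vertex, contracting the part of the path that contains their left ends would give an $F_t$ minor. So, given enough ears, $t$ of the intervals are pairwise disjoint. With their ears and $\Gamma$ they give an $N_t$ minor.
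\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmHard}]
By Proposition~\ref{pMinor}, $\mathcal G$ contains all fans, all graphs $K_{2,t}$, or all necklaces. We reduce from the NP-complete problem \textsc{Partition}: given positive integers $c_1,\dots,c_t$ with sum $C$, decide whether $\sum_i\pm c_i=0$ for some signs. Below, $s_i$ ranges over $[-1,1]$ and occurs in just one off-diagonal entry of the matrix (and its transpose).

\emph{Fans.} In variables $y,u_1,v_1,\dots,u_t,v_t$, consider the form
\[
u_1^2+v_t^2+\sum_{i=1}^t(v_i-u_i-c_iy)^2+\sum_{i=1}^{t-1}\bigl(u_{i+1}^2-2s_iu_{i+1}v_i+v_i^2\bigr).
\]
Its graph is $F_{2t}$. The least eigenvalue is concave in $s$, so its minimum is attained at a sign vector. There the matrix is integral and positive semidefinite. It is singular exactly when
\[
u_1=v_t=0,\qquad v_i=u_i+c_iy,\qquad u_{i+1}=s_iv_i
\]
has a nonzero solution. This happens for some $s$ exactly when a partition exists. Otherwise the determinant is at least $1$, and the least eigenvalue is at least the trace to the power $-2t$. So approximating $\ul_n$ to polynomially many bits decides \textsc{Partition}.

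\emph{The graphs $K_{2,t}$ and necklaces.} We use a matrix $T$ and index pairs $(u_i,v_i)$. For $K_{2,t}$, let $T$ be the zero $2\times2$ matrix, with $(u_i,v_i)=(1,2)$. For necklaces, let $T$ be the adjacency matrix of a cycle of length $4t$, with $(u_i,v_i)=(4i,4i+1)$ modulo $4t$. In both cases the kernel of $T$ is a plane, parametrized by the pair $(x_{u_i},x_{v_i})$, which does not depend on $i$. The nonzero eigenvalues of $T$ have absolute value at least $1/C$. Put $k=\nu(T)$.

For a large integer $\Lambda$, let $A(s)$ be the matrix of the form
\[
\Lambda x^TTx+\sum_{i=1}^t\Bigl(2y_i(s_ix_{u_i}+c_ix_{v_i})-y_i^2-x_{u_i}^2-c_i^2x_{v_i}^2\Bigr).
\]
Its graph is $K_{2,t}$, or a subgraph of $N_{4t}$. Completing the squares in $y$ shows that $A(s)$ is congruent to $(\Lambda T+E(s))\oplus(-I)$, where
\[
x^TE(s)x=\sum_i\bigl((s_i^2-1)x_{u_i}^2+2s_ic_ix_{u_i}x_{v_i}\bigr),\qquad\|E(s)\|\leq2C.
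\]
The congruence matrix and its inverse have norm at most $3C$. So the congruence multiplies each eigenvalue by a factor between $(3C)^{-2}$ and $(3C)^2$.

In an orthonormal basis, the compression of $E(s)$ to the kernel of $T$ is $K(s)/\kappa$, where $\kappa\in\{1,2t\}$ and
\[
K(s)=\begin{pmatrix}\sum_i(s_i^2-1)&\sum_is_ic_i\\ \sum_is_ic_i&0\end{pmatrix}.
\]
Replacing the off-diagonal blocks $X,X^T$ of a symmetric matrix by zero moves each eigenvalue by at most $\|X\|^2$ divided by the distance between the spectra of the diagonal blocks \cite{Mat}. For $\Lambda\geq10C^2$ this gives
\[
\lambda_k(\Lambda T+E(s))=\lambda_2(K(s))/\kappa+O(C^3/\Lambda).
\]

If a partition exists, then $K(s)=0$ for some $s$. Conversely, suppose that $K(s)+\gamma I$ is positive semidefinite for $\gamma=1/(C+2)$. Then $\sum_i(1-s_i^2)\leq\gamma$ and $|\sum_is_ic_i|\leq\gamma$. Rounding $s$ to a nearest sign vector $\sigma$ gives $|\sum_i\sigma_ic_i|\leq(C+1)\gamma<1$, so $\sigma$ is a partition.

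Let $\Lambda$ be a sufficiently large constant multiple of $C^9$. Then $\ol_k\leq-\Omega(C^{-4})$ if there is no partition, and $\ol_k\geq-O(C^5/\Lambda)$ if there is one. Solving \textsc{Eig} with $\eps$ a small constant multiple of $C^{-4}$ separates the two cases.
\end{proof}

\section{Example}

\begin{example}\label{ex}
Consider the periodic tridiagonal matrices
\[
A(b)=\begin{pmatrix}0&b&1\\b&0&1\\1&1&0\end{pmatrix},\qquad b\in[\tfrac12,2].
\]
The eigenvalues are $-b$ and $\frac12(b\pm\sqrt{b^2+8})$. Therefore
\[
\lambda_3(A(b))=\min\bigl\{-b,\ \tfrac12(b-\sqrt{b^2+8})\bigr\}.
\]
The end-points of the interval give approximately $-1.186$ and exactly $-2$. The maximum $\ol_3=-1$ is attained only at the interior value $b=1$, where the eigenvalue is double. So no rule that selects end-points can find it. The complex eigenvector $x=(1,\ii,-1-\ii)^T$ of $A(1)$ satisfies $\re(x_1\overline{x_2})=0$, which is the case left free by the complex sign rule.
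\end{example}

\section{Conclusion}

The eigenvalue sets of a periodic tridiagonal interval matrix can be computed to any precision in quasi-polynomial time. The same holds for all patterns whose blocks have bounded cyclomatic number, and every other minor-closed class is NP-hard. Two questions remain open. We do not know whether the periodic case can be solved in polynomial time. Also, our hardness proofs use accuracy exponentially small in the input length, so they do not classify the problem when $1/\eps$ and the entries are polynomially bounded.

\begin{thebibliography}{99}

\bibitem{BPR}
S.~Basu, R.~Pollack, and M.-F. Roy.
\newblock {\em Algorithms in Real Algebraic Geometry}.
\newblock Springer, 2nd edition, 2006.

\bibitem{BS}
F.~Bonsante and J.-M. Schlenker.
\newblock Fixed points of compositions of earthquakes.
\newblock arXiv:0812.3471, 2008.

\bibitem{CEGS}
B.~Chazelle, H.~Edelsbrunner, L.~J. Guibas, and M.~Sharir.
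\newblock Algorithms for bichromatic line-segment problems and polyhedral terrains.
\newblock {\em Algorithmica}, 11:116--132, 1994.

\bibitem{CSY}
M.~Chudnovsky, P.~Seymour, and L.~Yepremyan.
\newblock Excluding a fan minor.
\newblock Manuscript, 2026.

\bibitem{CS}
M.~J. Colbrook and G.~Stepaniants.
\newblock Numerical linear algebra, explained: twenty problem resolutions.
\newblock arXiv:2611.40370, 2026.

\bibitem{Com}
J.~C. Commer\c{c}on.
\newblock Eigenvalues of tridiagonal symmetric interval matrices.
\newblock {\em IEEE Trans. Autom. Control}, 39(2):377--379, 1994.

\bibitem{DK}
A.~Del Pia and A.~Khajavirad.
\newblock Treewidth and the complexity of box-constrained quadratic programs.
\newblock arXiv:2609.35595, 2026.

\bibitem{Din}
G.~Ding.
\newblock Graphs without large $K_{2,n}$-minors.
\newblock arXiv:1702.01355, 2017.

\bibitem{EAE}
M.~A. El-Gebeily, Y.~Abu-Baker, and M.~B. Elgindi.
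\newblock The generalized eigenvalue problem for tridiagonal symmetric interval matrices.
\newblock {\em Int. J. Control}, 72(6):531--535, 1999.

\bibitem{EP}
P.~Erd\H{o}s and L.~P\'osa.
\newblock On independent circuits contained in a graph.
\newblock {\em Canad. J. Math.}, 17:347--352, 1965.

\bibitem{Gus}
D.~Gusfield.
\newblock {\em Sensitivity Analysis for Combinatorial Optimization}.
\newblock PhD thesis, University of California, Berkeley, 1980.

\bibitem{Her}
D.~Hertz.
\newblock The extreme eigenvalues and stability of real symmetric interval matrices.
\newblock {\em IEEE Trans. Autom. Control}, 37(4):532--535, 1992.

\bibitem{Hla15}
M.~Hlad\'{\i}k.
\newblock Complexity issues for the symmetric interval eigenvalue problem.
\newblock {\em Open Math.}, 13(1):157--164, 2015.

\bibitem{Hla17}
M.~Hlad\'{\i}k.
\newblock Eigenvalues of symmetric tridiagonal interval matrices revisited.
\newblock arXiv:1704.03670, 2017.

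\bibitem{HlaS}
M.~Hlad\'{\i}k.
\newblock An overview of polynomially computable characteristics of special interval matrices.
\newblock arXiv:1711.08732, 2017.

\bibitem{HDT}
M.~Hlad\'{\i}k, D.~Daney, and E.~P. Tsigaridas.
\newblock Characterizing and approximating eigenvalue sets of symmetric interval matrices.
\newblock {\em Comput. Math. Appl.}, 62(8):3152--3163, 2011.

\bibitem{Jia}
Y.~Jian.
\newblock Extremal eigenvalue intervals of symmetric tridiagonal interval matrices.
\newblock {\em Numer. Linear Algebra Appl.}, 24(2):e2083, 2017.

\bibitem{Mat}
R.~Mathias.
\newblock Quadratic residual bounds for the Hermitian eigenvalue problem.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 19(2):541--550, 1998.

\bibitem{Mes}
G.~Mess.
\newblock Lorentz spacetimes of constant curvature.
\newblock {\em Geom. Dedicata}, 126:3--45, 2007.

\bibitem{Roh}
J.~Rohn.
\newblock Checking positive definiteness or stability of symmetric interval matrices is NP-hard.
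\newblock {\em Commentat. Math. Univ. Carol.}, 35(4):795--797, 1994.

\bibitem{Thu}
W.~P. Thurston.
\newblock Earthquakes in two-dimensional hyperbolic geometry.
\newblock In {\em Low-dimensional Topology and Kleinian Groups}, pages 91--112. Cambridge University Press, 1986.

\bibitem{Tut}
W.~T. Tutte.
\newblock Connectivity in matroids.
\newblock {\em Canad. J. Math.}, 18:1301--1324, 1966.

\end{thebibliography}

\end{document}
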